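\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\At}{A_{\Sigma}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\bit}{\mathrm{bit}}
\newcommand{\rank}{\mathrm{rank}}

\title{\bf Self-Play with Near-Optimal Samples and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much memory is needed to learn an equilibrium from bandit feedback at the optimal statistical rate. In a zero-sum game with $A$ and $B$ actions, self-play finds an $\epsilon$-approximate Nash equilibrium from $\tO((A+B)/\epsilon^2)$ samples. The known algorithms with this rate store a weight for every action, and the known ways of avoiding these weights cost extra powers of $1/\epsilon$. We show that neither cost is necessary. Our \emph{Replay Hedge} algorithm uses $\tO((A+B)/\epsilon^2)$ samples and $\tO(1/\epsilon^2)$ bits of memory. For Markov games with $S$ states and horizon $H$, our \emph{Replay V-learning} algorithm uses $\tO(H^6S(A+B)/\epsilon^2)$ episodes and $\tO(H^6S/\epsilon^2)$ bits. We also prove memory lower bounds. For large action sets, they show that both resources are used optimally up to logarithmic factors and, in Markov games, a polynomial in $H$. The algorithms extend to coarse correlated equilibria of general-sum games with any number of players.
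\end{abstract}

\section{Introduction}

Self-play is the standard way to learn a game that is too large to write down, and it underlies the strongest programs for Go and poker \cite{silver,brown}. Its theoretical appeal is that it does not need to look at the whole game. In an $A\times B$ zero-sum game with noisy payoffs, two bandit algorithms playing each other find an $\epsilon$-approximate Nash equilibrium after $\tO((A+B)/\epsilon^2)$ plays \cite{auer}. This is optimal up to logarithmic factors \cite{mannor}. V-learning obtains the same dependence on $A$, $B$ and $\epsilon$ in Markov games \cite{bjy,jlwy}.

These algorithms save samples, but they still keep a running score for every action at every state. The answer they seek can be far smaller than this table. Every matrix game has an $\epsilon$-approximate equilibrium supported on $\cO(\log(AB)/\epsilon^2)$ actions \cite{althofer,lipton}, which takes only $\tO(1/\epsilon^2)$ bits to describe.

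Two natural ways to remove the table both fall short. The first is to let each player run a low-memory no-regret algorithm. However, the opponent in self-play is adaptive, and sublinear regret against an adaptive adversary requires about $\sqrt A$ bits even with full information \cite{pr}. The second is to store the history of play and recompute the scores when they are needed \cite{chw}. This needs little memory, but each recomputation reads the payoffs again. Done in every round, it takes $\tO((A+B)/\epsilon^4)$ payoff queries. We therefore ask:
\begin{center}
{\bf Can an equilibrium be learned at the optimal rate, using only the memory needed to store it?}
\end{center}
We show that it can, up to logarithmic factors in matrix games and up to a further $\mathrm{poly}(H)$ factor in Markov games.

\subsection{Our contributions}
\begin{itemize}
\item We introduce \emph{Replay Hedge}, which finds an $\epsilon$-approximate Nash equilibrium of a zero-sum matrix game with $\tO((A+B)/\epsilon^2)$ samples and $\tO(1/\epsilon^2)$ bits (Section~\ref{sec:hedge}). To our knowledge, it is the first algorithm with this rate whose memory is polylogarithmic in $A$ and $B$, even for noiseless payoffs.

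\item We introduce \emph{Replay V-learning}, which solves zero-sum Markov games with $\tO(H^6S(A+B)/\epsilon^2)$ episodes and $\tO(H^6S/\epsilon^2)$ bits (Section~\ref{sec:v}). It needs no simulator. Both algorithms also find coarse correlated equilibria in multi-player general-sum games.

\item We prove that, for large action sets, any algorithm needs $\Omega(1/\epsilon^2)$ bits in matrix games and $\Omega(H^2S/\epsilon^2)$ bits in Markov games, however many samples it takes (Section~\ref{sec:lower}).
\end{itemize}
The main new tool is a test that notices when the regret against an action becomes large, although it remembers nothing about its earlier observations of that action. The test replays old rounds. Its amortized cost is polylogarithmic per round, which is nearly the cost of updating a stored score.

\subsection{Related Work}

\paragraph{Matrix games}
Grigoriadis and Khachiyan \cite{gk} solve a matrix game by reading $\tO((A+B)/\epsilon^2)$ entries, with one weight per action. Clarkson, Hazan and Woodruff \cite{chw} develop related algorithms for linear classification and minimum enclosing balls. Their low-space versions keep the sampled indices and recompute the weights, at a cost of extra powers of $1/\epsilon$. This is the closest earlier approach to our question. Table~\ref{tab} shows what its direct application to matrix games gives.

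Growing a small set of useful actions is the idea of the double oracle method \cite{mcmahan}. Our bound on the size of this set combines random sampling in the style of Clarkson \cite{clarkson} with Occam's razor \cite{occam}, and our random thresholds resemble the perturbations of \cite{kv}. Hazan and Koren \cite{hk} also combine leaders with randomly sampled actions, in a model with best-response oracles.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{\label{tab}Cost of an $\epsilon$-approximate Nash equilibrium in zero-sum games, omitting logarithmic factors. The memory lower bounds assume $\min\{A,B\}\gtrsim H^2/\epsilon^2$, with $H=1$ for matrix games.}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Game}&\textbf{Algorithm}&\textbf{Episodes}&\textbf{Memory}\\\hline
Matrix&Exp3 in self-play \cite{auer}&$(A+B)/\epsilon^2$&$A+B$\\
&Recomputed weights (exact payoffs), cf.\ \cite{chw}&$(A+B)/\epsilon^4$&$1/\epsilon^2$\\
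&\textbf{Replay Hedge}&$(A+B)/\epsilon^2$&$1/\epsilon^2$\\
&Lower bounds (\cite{mannor}; Theorem~\ref{thm:lower})&$(A+B)/\epsilon^2$&$1/\epsilon^2$\\\hline
Markov&Nash-VI \cite{liu}&$H^3SAB/\epsilon^2$&$HS^2AB$\\
&V-learning \cite{jlwy}&$H^5S(A+B)/\epsilon^2$&$\ge HS(A+B)$\\
&\textbf{Replay V-learning}&$H^6S(A+B)/\epsilon^2$&$H^6S/\epsilon^2$\\
&Lower bounds (\cite{jabj,bj}; Theorem~\ref{thm:lower})&$H^3S(A+B)/\epsilon^2$&$H^2S/\epsilon^2$\\\hline
\end{tabular}
\end{table}

\paragraph{Markov games}
Bai, Jin and Yu \cite{bjy} introduced V-learning, which runs a no-regret learner at each state against optimistic values. They also introduced the certified policy, which turns the learning history into an equilibrium. Section~\ref{sec:v} uses both ideas, together with their general-sum extensions \cite{jlwy,song} and stage-based updates \cite{zzj,mao}. These algorithms store statistics for every action at every state, as do the Q-learning algorithms for single-agent problems in \cite{jabj,zzj,lscc}.

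\paragraph{Online learning with little memory}
Stochastic bandits can be learned with a constant number of words \cite{liau}. Sublinear memory also suffices for experts and adversarial bandits when the losses are fixed in advance \cite{pz,pr,bcc}; see \cite{swxz} for lower bounds. The $\sqrt A$ lower bound of \cite{pr} for adaptive adversaries does not apply to our algorithms. They control all players and can therefore ask an opponent to repeat an old action.

\section{Preliminaries}\label{sec:prelim}

An episodic Markov game has $m\ge2$ players, $S$ states and horizon $H$. Player $i$ has action set $[A_i]$, and $\At=\sum_iA_i$. Each episode starts at a fixed state $s_1$. At step $h$, in state $s$, the players take a joint action $\ba$. Each player $i$ receives a random reward in $[0,1]$ with mean $r_{i,h}(s,\ba)$, and the next state has law $\P_h(\cdot|s,\ba)$. Given $(h,s,\ba)$, these outcomes are independent of the past. We write $[\P_hV](s,\ba)$ for the expectation of $V$ at the next state.

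A \emph{normal-form game} is the case $S=H=1$, where an episode is a single sample. A game is \emph{zero-sum} if $m=2$ and $r_{2,h}=1-r_{1,h}$. In that case we write $A=A_1$ and $B=A_2$. A \emph{matrix game} is a zero-sum normal-form game.

\paragraph{Policies and equilibria}
A policy chooses an action from the history of the episode and a random seed. In a \emph{correlated policy} $\pi$, the players share the seed. Let $V_i^\pi$ be the expected total reward of player $i$. Let $V_i^{\dagger,\pi_{-i}}$ be the most that she can obtain by switching to a policy that does not see the shared seed.

\begin{definition}[Approximate equilibria]
A correlated policy $\pi$ is an \textbf{$\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE) if $V_i^{\dagger,\pi_{-i}}-V_i^\pi\le\epsilon$ for all $i$. In a zero-sum game, a pair $(\mu,\nu)$ of independent policies is an \textbf{$\epsilon$-approximate Nash equilibrium} if $\sup_{\mu'}V_1^{\mu',\nu}-\inf_{\nu'}V_1^{\mu,\nu'}\le\epsilon$.
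\end{definition}

In a zero-sum game, adding the two CCE inequalities shows that the marginals of an $\epsilon$-CCE form a $2\epsilon$-approximate Nash equilibrium. We therefore state our upper bounds for CCE.

\paragraph{Learning with bounded memory}
The learner controls all players and observes states and rewards. It \emph{uses $M$ bits} if everything that it carries from one step to the next, including random seeds, fits in $M$ bits. Its output must be determined by the final memory contents. It may toss fresh coins, and computation between steps is not charged. Our algorithms only need elementary computations, such as evaluating a polynomial and sampling from exponential weights.

For $z\in[0,1]$, $\bit(z)$ denotes a fresh Bernoulli variable with mean $z$. We write $z_+=\max\{z,0\}$.

\section{Replay Hedge}\label{sec:hedge}

This section presents our basic algorithm. We describe it for an abstract online problem, which covers both normal-form and Markov games.

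\paragraph{Online learning with replay}
A \emph{session} has $A$ actions and a known number $T$ of rounds. In round $t$ the learner holds a distribution $x_t$ on $[A]$, and the environment fixes a hidden vector $g_t\in[0,1]^A$. The learner then receives a bit $v_t$ whose mean, given the past and $g_t$, is $\langle x_t,g_t\rangle$. Before the next round it may make \emph{queries} $(a,i)$ with $i\le t$. Each query is answered by $\bit(g_i(a))$. The regret against action $a$ is
\[
R_t(a)=\sum_{i=1}^t\big(g_i(a)-v_i\big),\qquad R_0(a)=0.
\]
In a game, the query $(a,i)$ is answered by playing $a$ against the actions that the opponents took in round $i$.

Many sessions, each with a fixed name, may be interleaved. They share a \emph{log}, which is a bit string that grows with time. We assume that the log contains the bit $v_t$ of every round played so far, and that it determines all the corresponding vectors $g_t$. The map from logs to these vectors is fixed in advance, but the learner need not know it. In a normal-form game, it is enough to log the joint actions and the bits $v_t$. Queries are not logged.

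Replay Hedge (Algorithm~\ref{alg:hedge}) runs exponential weights on a \emph{list} of actions, treating late arrivals as specialists \cite{fssw}. An action $a$ joins the list when its regret reaches roughly a threshold $\theta(a)$. We must detect this event without storing $R_t(a)$, and we must keep the list short. Throughout, $u$ is the least power of two with $u\ge\sqrt T$, and $\iota$ is an integer logarithmic factor.

\begin{algorithm}[t]
\caption{Replay Hedge (one session)}\label{alg:hedge}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} list $\mathcal L\gets\{1\}$, score $w(1)\gets0$.
\FOR{round $t=1,\dots,T$}
\STATE use $x_t(a)\propto\I\{a\in\mathcal L\}\exp(w(a)/u)$ and receive $v_t$. If $t=T$, end the session.
\FOR{$a=1,\dots,A$}
\IF{$a\in\mathcal L$}
\STATE query $(a,t)$, call the answer $\hat g_t(a)$, and set $w(a)\gets w(a)+\hat g_t(a)-v_t$.
\ELSIF{$\textsc{Test}(a,t)$ accepts}
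\STATE add $a$ to $\mathcal L$ with $w(a)\gets0$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\textsc{Test}(a,t)$}\label{alg:test}
\begin{algorithmic}[1]
\STATE draw $\xi$ uniformly from $(0,u)$.
\FOR{level $\sigma=1,\frac12,\frac14,\dots,\frac1u$}
\STATE $n\gets8\iota/\sigma^2$.
\FOR{$\ell=1,2,4,\dots,2^{\lceil\log_2t\rceil}$}
\STATE $\ell'\gets\min\{\ell,t\}$. Draw $i_1,\dots,i_n$ independently and uniformly from $\{t-\ell'+1,\dots,t\}$.
\STATE query $(a,i_1),\dots,(a,i_n)$, and call the answers $y_1,\dots,y_n$.
\STATE for all $j$ with $\ell/2<t-j\le\ell'$, set $\hat D_j\gets\frac{\ell'}n\sum_{q=1}^n(y_q-v_{i_q})\I\{i_q>j\}$.
\ENDFOR
\STATE $\hat\rho\gets\min_{0\le j<t}\big[\hat D_j-\theta(a)\I\{j=0\}+\sigma(t-j)\big]$.
\STATE {\bf if} $\hat\rho<\xi$ {\bf then} reject and return.
\ENDFOR
\STATE accept.
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithm part I: testing an action}
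Estimating $R_t(a)$ to accuracy $\sqrt T$ takes about $T$ queries, so we can afford it only a few times per action. The test instead looks for evidence that the regret is \emph{not setting a new record}. Fix $a$, and let $f_0=\theta(a)$ and $f_t=R_t(a)$ for $t\ge1$. For $\sigma\ge0$ define
\begin{equation}\label{eq:rho}
\rho_t(\sigma)=\Big(\min_{0\le j<t}\big[f_t-f_j+\sigma(t-j)\big]\Big)_+ .
\end{equation}
This is the amount by which the tilted sequence $f_t+\sigma t$ beats its previous maximum. The following observation is a discrete relative of the rising sun lemma \cite{riesz}.

\begin{lemma}\label{lem:sun}
For all $\tau\le T$ and $\sigma\ge0$,
\[
\sum_{t=1}^\tau\rho_t(0)=\max_{0\le t\le\tau}f_t-\theta(a),\qquad\sum_{t=1}^\tau\rho_t(\sigma)\le\sum_{t=1}^\tau\rho_t(0)+\sigma T.
\]
\end{lemma}

Level $\sigma$ of Algorithm~\ref{alg:test} uses $\tO(\sigma^{-2})$ queries to compute an estimate with $\rho_t(0)\le\hat\rho_+\le\rho_t(2\sigma)$. It compares this estimate with the random tolerance $\xi$. The test thus accepts with probability at least about $\rho_t(0)/u$, so the regret of an unlisted action cannot rise more than $\tO(u)$ above its threshold.

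On the other hand, level $\sigma$ is passed with probability at most about $\rho_t(2\sigma)/u$. By Lemma~\ref{lem:sun}, this happens only $\tO(1+\sigma\sqrt T)$ times in the whole session. Summing over levels, one action costs $\tO(T)+\sum_\sigma\tO(\sigma^{-2}+\sqrt T/\sigma)=\tO(T)$ queries in total.

\paragraph{Algorithm part II: keeping the list short}
If all thresholds were equal, many similar actions could join the list at once. We stagger the thresholds at random. Let $N$ be a budget for the length of the log, and let $L$ be the least even integer with $L\ge N+2\iota$. Draw one uniformly random polynomial of degree less than $L$ over the field with $2^\iota$ elements. All sessions share it.

Identify the pairs (session, action) with distinct field elements. The \emph{rank} of a pair is the least $j\ge0$ such that the value of the polynomial there, read as an integer, is less than $2^j$. The ranks are $L$-wise independent, and $\Pr(\rank\le j)=2^{j-\iota}$ for $0\le j\le\iota$. We set
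\begin{equation}\label{eq:theta}
\theta(a)=8\iota u\cdot\rank(a).
\end{equation}
An action of rank $j+1$ joins a list only after its regret passes a level that no action of rank at most $j$ ever reaches. The set of actions that pass this level is determined by the log. A fixed set is exponentially unlikely to contain many actions of rank $j+1$ and none of lower rank. A union bound over logs therefore limits the \emph{total} length of all lists to $\tO(N)$.

\begin{theorem}[Guarantee for Replay Hedge]\label{thm:hedge}
Let $\delta\in(0,1]$. Suppose that $Z\ge2$ bounds the number of session names, and the number of actions and rounds of every session. Let $\iota\ge10\log_2(Z/\delta)$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item In every session, $R_t(a)\le18\iota^2\sqrt T$ for all $t$ and $a$.
\item Every session makes at most $250\iota^3AT$ queries.
\item While the log has at most $N$ bits, all sessions together use $\cO((N+\iota)\iota^2)$ bits.
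\end{enumerate}
\end{theorem}

To solve a normal-form game, run one session of length $T$ for each player. In round $t$, the players draw their actions independently from their current distributions, and each sets $v_t=\bit(\text{her reward})$. The joint action $\ba_t$ and these bits are logged. A query $(a,t')$ of player $i$ is answered by playing $(a,\ba_{t',-i})$ and rounding her reward in the same way. The output is the uniform distribution on $\ba_1,\dots,\ba_T$.

From now on we take $\iota=\lceil c_0\log_2(2SH\At/(\epsilon\delta))\rceil$ for a sufficiently large absolute constant $c_0$.

\begin{theorem}[Samples and Memory in Normal-Form Games]\label{thm:normal}
Let $\epsilon,\delta\in(0,1]$ and $T=\lceil(19\iota^2/\epsilon)^2\rceil$. With probability at least $1-\delta$, self-play with Replay Hedge outputs an $\epsilon$-CCE using
\[
\cO(\At\iota^7/\epsilon^2)\ \text{samples}\qquad\text{and}\qquad\cO(m\iota^7/\epsilon^2)\ \text{bits}.
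\]
\end{theorem}

For matrix games, Theorem~\ref{thm:normal} gives an $\epsilon$-approximate Nash equilibrium from $\tO((A+B)/\epsilon^2)$ samples and $\tO(1/\epsilon^2)$ bits. Here and in the next section, the resource bounds can be made to hold surely by stopping any run that is about to exceed them.

\section{Replay V-learning}\label{sec:v}

This section extends the result to Markov games. There are two new difficulties. The payoffs at a state change as the values of later states are learned. Moreover, a query at a state can be answered only when an episode happens to reach that state.

\paragraph{Algorithm description}
We call a pair $(h,s)$ a \emph{cell}. Each cell works in stages, of lengths $T_1=H$ and $T_{j+1}=\lfloor(1+1/H)T_j\rfloor$. In stage $j$ it runs one session of length $T_j$ for each player. It also has optimistic values $\Vb_{i,h}(s)$, which change only when a stage ends. We write $\Vb^k$ for the values at the start of episode $k$. Algorithm~\ref{alg:v} gives the details.

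To handle changing payoffs, a query about an old round is answered with the values that were in force in that round. These can be recomputed from the log. To handle reachability, a cell with no pending query counts a visit as a round only with probability
\begin{equation}\label{eq:p}
p=\frac1{250\,\iota^3H\At}.
\end{equation}
The other visits pass through, and they supply the samples that later cells need for their queries.

\begin{algorithm}[t]
\caption{Replay V-learning}\label{alg:v}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $\Vb_{i,h}(s)\gets H-h+1$ for $h\le H+1$. Every cell is in stage $1$.
\FOR{episode $k=1,\dots,K$}
\FOR{step $h=1,\dots,H$, in state $s$}
\IF{a session of cell $(h,s)$ has a pending query}
\STATE let it be the query $(a,t)$ of player $i$. Read the episode $k_t$ and joint action $\ba_t$ of that round from the log.
\STATE play $(a,\ba_{t,-i})$, and observe her reward $r_i$ and the next state $s'$.
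\STATE answer with $\bit\big((r_i+\Vb^{k_t}_{i,h+1}(s'))/H\big)$.
\STATE finish the episode with arbitrary actions, ignoring all further observations.
\ELSE
\STATE draw each $a_i$ independently from the current distribution of player $i$'s session.
\STATE play $\ba=(a_i)_i$, and observe the rewards $(r_i)_i$ and the next state $s'$.
\IF{$\bit(p)=1$}
\STATE count this visit as a round. Give $v_i=\bit\big((r_i+\Vb^k_{i,h+1}(s'))/H\big)$ to the session of each player $i$.
\STATE append $(k,h,s,\ba,(v_i)_i)$ to the log.
\IF{this is the last round of the current stage $j$}
\STATE for each $i$, let $\bar v_i$ be the average of her bits in this stage, and set\\ $\Vb_{i,h}(s)\gets\min\{H-h+1,\ H\bar v_i+18H\iota^2/\sqrt{T_j}\}$.
\STATE start stage $j+1$ with new sessions.
\ENDIF
\ENDIF
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The output is the certified policy of \cite{bjy}, in its stage-based form \cite{mao} (Algorithm~\ref{alg:policy}). It can be executed from the log alone. The log has only $\cO(pKH)$ entries, and the factor $p$ cancels the linear dependence of $K$ on $\At$.

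\begin{algorithm}[t]
\caption{Certified Policy $\hat\pi$ (all random choices use the shared seed)}\label{alg:policy}
\begin{algorithmic}[1]
\STATE draw a pointer $k$ uniformly from $[K]$.
\FOR{step $h=1,\dots,H$, in state $s$}
\IF{cell $(h,s)$ completed no stage before episode $k$}
\STATE play $(1,\dots,1)$ until the episode ends.
\ELSE
\STATE draw a uniform round $t$ of the last such stage, play $\ba_t$, and set $k\gets k_t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Samples and Memory of Replay V-learning]\label{thm:markov}
Let $\epsilon\in(0,H]$, $\delta\in(0,1]$ and $K=\lceil cH^5S\iota^5/(p\epsilon^2)\rceil$ for a large absolute constant $c$. With probability at least $1-\delta$, the policy $\hat\pi$ is an $\epsilon$-CCE, and Algorithm~\ref{alg:v} uses
\[
\cO(H^6S\At\iota^8/\epsilon^2)\ \text{episodes}\qquad\text{and}\qquad\cO(mH^6S\iota^8/\epsilon^2)\ \text{bits}.
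\]
\end{theorem}

For zero-sum games, the number of episodes matches the lower bound $\Omega(H^3S(A+B)/\epsilon^2)$ \cite{jabj,bj} in $S$, $A$, $B$ and $\epsilon$, up to logarithmic factors. It is a factor of $H$ above the bound of \cite{jlwy}, which does not restrict memory.

The memory is linear in $S$ because Theorem~\ref{thm:hedge} bounds all lists together. The payoffs at one cell depend on the values of up to $S$ other cells, so a separate union bound at each cell would give $S^2$.

\section{Lower Bound on Memory}\label{sec:lower}

This section shows that the memory in Theorems~\ref{thm:normal} and~\ref{thm:markov} is needed, up to logarithmic factors and powers of $H$, simply to hold the answer.

\begin{theorem}[Memory Lower Bound]\label{thm:lower}
Let $d\ge2$ be a power of two with $q=\lfloor\min_iA_i/d\rfloor\ge512$. An algorithm that solves either problem below with probability at least $1/2$ on every instance uses at least $\frac18Gd\log_2q-1$ bits, however many samples it takes.
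\begin{enumerate}
\item Finding an $\epsilon$-CCE of an $m$-player normal-form game, where $d\le1/(128\epsilon^2)$ and $G=\lfloor m/2\rfloor$. For $m=2$, the bound also holds for $\epsilon$-approximate Nash equilibria of matrix games.
\item Finding an $\epsilon$-approximate Nash equilibrium of a zero-sum Markov game with $S\ge2$ and $H\ge3$, where $d\le(H-2)^2/(128\epsilon^2)$ and $G=S$.
\end{enumerate}
\end{theorem}

The proof hides $d$ useful actions among many useless ones. As in lower bounds on the support of approximate equilibria \cite{althofer}, the payoffs force a good strategy to spread its mass over the useful actions. The strategy then reveals where many of them are.

In particular, consider $A\times A$ matrix games. Theorems~\ref{thm:normal} and~\ref{thm:lower}, together with Exp3 when $A\le1/\epsilon^2$, show that the memory complexity is $\tilde\Theta(\min\{A,1/\epsilon^2\})$. This is so whether the learner has unlimited samples or only $\tO(A/\epsilon^2)$ of them.

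\section{Conclusion}

We have shown that self-play can use a near-optimal number of samples and a near-optimal amount of memory at the same time. For matrix games with large action sets, both bounds are tight up to logarithmic factors. For zero-sum Markov games, the optimal powers of $H$ remain open. Our algorithms coordinate the players in order to replay old rounds, and with many players their sample cost scales with $\sum_iA_i$ rather than $\max_iA_i$. We do not know whether either feature is necessary.

\appendix

\section{Proof for Replay Hedge}

This appendix proves the results of Section~\ref{sec:hedge}. The standard inequalities that we use are stated in Appendix~\ref{app:aux}. Note that $\iota\ge10$ and $T\le u^2\le4T$.

\begin{proof}[Proof of Lemma~\ref{lem:sun}]
Let $F_t=f_t+\sigma t$. By \eqref{eq:rho}, $\rho_t(\sigma)=\max_{j\le t}F_j-\max_{j<t}F_j$. Hence
\[
\sum_{t=1}^\tau\rho_t(\sigma)=\max_{0\le t\le\tau}F_t-\theta(a).
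\]
Taking $\sigma=0$ gives the first claim. The bound $F_t\le f_t+\sigma T$ then gives the second.
\end{proof}

\subsection{Regret and queries}

In this subsection we condition on the ranks. If a session is cut short, we complete it for the analysis by answering its remaining queries and adding rounds with $g_t=0$. For every action and every $t<T$, let $\xi_t$ be the tolerance drawn by its test after round $t$. If the action is already listed, we draw an unused $\xi_t$.

\begin{lemma}\label{lem:events}
With probability at least $1-8Z^5e^{-\iota}$, the following hold for every session, every action $a$, every $t<T$ and every level $\sigma$.
\begin{itemize}
\item[(E1)] Every estimate computed by $\textsc{Test}(a,t)$ at level $\sigma$ satisfies $|\hat D_j-(R_t(a)-R_j(a))|\le\sigma(t-j)$.
\item[(E2)] If $\xi_i>\rho_i(0)$ for all $i\le t$, then $\sum_{i\le t}\rho_i(0)\le\iota u$.
\item[(E3)] $\sum_{i\le t}\I\{\xi_i\le\rho_i(2\sigma)\}\le\iota+\frac2u\sum_{i\le t}\rho_i(2\sigma)$.
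\item[(E4)] The score $w(a)$ never exceeds $2\iota u$.
\item[(E5)] The sum of $g_i(a)-\hat g_i(a)$, over the rounds $i\le t$ that begin with $a$ on the list, is at most $\iota u$.
\end{itemize}
\end{lemma}

\begin{proof}
(E1) Given the history before they are drawn, the $n$ terms defining $\hat D_j$ are independent, lie in $[-1,1]$, and have mean $(R_t(a)-R_j(a))/\ell'$. By Hoeffding's inequality, their average is within $\sigma/2$ of this mean except with probability $2e^{-n\sigma^2/8}=2e^{-\iota}$. The error of $\hat D_j$ is then at most $\ell'\sigma/2\le\sigma(t-j)$.

(E2) Taking $j=t-1$ in \eqref{eq:rho}, and using $\theta(a)\ge0$ when $t=1$, gives
\begin{equation}\label{eq:one}
\rho_t(0)\le1\le u.
\end{equation}
The number $\rho_t(0)$ is fixed before $\xi_t$ is drawn. Since $(1-z)e^z\le1$, the process
\[
\I\{\xi_i>\rho_i(0)\text{ for all }i\le t\}\cdot\exp\Big(\sum_{i\le t}\rho_i(0)/u\Big)
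\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $e^\iota$ with probability at most $e^{-\iota}$.

(E3) The $i$-th indicator has conditional mean at most $z_i=\rho_i(2\sigma)/u$, and $1+(e-1)z_i\le e^{2z_i}$. So $\exp\big(\sum_{i\le t}(\I\{\xi_i\le\rho_i(2\sigma)\}-2z_i)\big)$ is a supermartingale. Ville's inequality again gives failure probability at most $e^{-\iota}$.

(E4) Give unlisted actions the score $0$. Let $\Phi_t=\sum_{a\in[A]}e^{w(a)/u}$ after the updates of round $t$, so that $\Phi_0=A$. Adding an action to the list does not change $\Phi$. Condition on $g_t$ and the history before round $t$, and let $w$ and $\mathcal L$ refer to that moment. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E[\Phi_t]\le\Big(1+\frac1{u^2}\Big)\Phi_{t-1}+\frac1u\sum_{a\in\mathcal L}e^{w(a)/u}\big(g_t(a)-\langle x_t,g_t\rangle\big).
\]
The last sum is zero by the definition of $x_t$. Also $(1+u^{-2})^T\le e$. By Ville's inequality, $\Phi_t\le Ae^{\iota+1}$ for all $t$, except with probability $e^{-\iota}$. Thus $w(a)\le(\iota+1+\ln A)u\le2\iota u$.

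(E5) This is a sum of at most $T\le u^2$ martingale differences bounded by $1$. By Azuma's inequality, the bound fails with probability at most $e^{-\iota^2/2}\le e^{-\iota}$.

There are at most $2Z$ levels. A union bound gives total failure probability at most $(4Z^5+Z^2+2Z^3+Z+Z^3)e^{-\iota}\le8Z^5e^{-\iota}$.
\end{proof}

\begin{lemma}\label{lem:action}
On the event of Lemma~\ref{lem:events}, every action $a$ of every session satisfies the following.
\begin{itemize}
\item[(a)] $R_t(a)\le\theta(a)+5\iota u$ for all $t\le T$.
\item[(b)] If $\textsc{Test}(a,t)$ accepts, then $R_t(a)\ge\theta(a)-2u$.
\item[(c)] At most $250\iota^3T$ queries involve $a$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $f_t-f_j=R_t(a)-R_j(a)-\theta(a)\I\{j=0\}$ for $j<t$. So by (E1), the estimate at level $\sigma$ satisfies
\begin{equation}\label{eq:sandwich}
\rho_t(0)\le\hat\rho_+\le\rho_t(2\sigma).
\end{equation}
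Recall that $\xi_t>0$. It follows that a test with $\xi_t\le\rho_t(0)$ accepts, and that a test passes level $\sigma$ only if $\xi_t\le\rho_t(2\sigma)$.

(a) Let $\tau$ be the last round after which $a$ is tested, with $\tau=0$ if there is none. All earlier tests rejected, so $\xi_i>\rho_i(0)$ for $i<\tau$. By (E2) and \eqref{eq:one},
\begin{equation}\label{eq:climb}
\sum_{t\le\tau}\rho_t(0)\le\iota u+1.
\end{equation}
Lemma~\ref{lem:sun} now gives $R_t(a)\le\theta(a)+\iota u+1$ for $t\le\tau$. For $\tau<t<T$, the action is listed in rounds $\tau+1,\dots,t$. Then $R_t(a)-R_\tau(a)$ equals its score plus the sum in (E5), which is at most $3\iota u$. The last round adds at most $1$. Finally, $4\iota u+2\le5\iota u$.

(b) An accepting test passes level $1/u$, so $\rho_t(2/u)>0$. Taking $j=0$ in \eqref{eq:rho} gives $R_t(a)>\theta(a)-2t/u\ge\theta(a)-2u$.

(c) One execution of level $\sigma$ makes $8\iota\sigma^{-2}(\lceil\log_2t\rceil+1)\le8\iota^2\sigma^{-2}$ queries. Level $1$ is executed at most $T$ times. For $\sigma\ge2/u$, level $\sigma/2$ is executed only when level $\sigma$ is passed. By (E3), Lemma~\ref{lem:sun} and \eqref{eq:climb}, the number of such tests is at most
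\[
\iota+\frac2u(\iota u+1+2\sigma T)\le4\iota+4\sigma u.
\]
Over the levels $\sigma\ge2/u$ we have $\sum\sigma^{-2}\le u^2/3$ and $\sum\sigma^{-1}\le u$. At most $T$ more queries are made while $a$ is listed. The total is therefore at most
\[
T+8\iota^2T+\sum_{\sigma\ge2/u}(4\iota+4\sigma u)\frac{32\iota^2}{\sigma^2}\le T+8\iota^2T+128\iota^2u^2\Big(\frac\iota3+1\Big)\le250\iota^3T.\qedhere
\]
\end{proof}

\subsection{Length of the lists}

Call a set $\mathcal B$ of (session, action) pairs \emph{$j$-unbalanced} if it contains no pair of rank at most $j$ and at least $16L$ pairs of rank $j+1$.

\begin{lemma}\label{lem:net}
For a fixed set $\mathcal B$ and $0\le j<\iota$, the probability that $\mathcal B$ is $j$-unbalanced is at most $8\cdot2^{-L}$.
\end{lemma}

\begin{proof}
Let $X$ count the pairs in $\mathcal B$ of rank at most $j$, and let $X'$ count those of rank $j+1$. Each is a sum of $L$-wise independent indicators, and both have mean $\mu=|\mathcal B|2^{j-\iota}$. We apply \eqref{eq:br}. If $\mu\ge8L$, then
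\[
\Pr(X=0)\le8\Big(\frac{L\mu+L^2}{\mu^2}\Big)^{L/2}\le8\Big(\frac9{64}\Big)^{L/2}.
\]
If $\mu<8L$, then $\Pr(X'\ge16L)\le\Pr(X'-\mu\ge8L)\le8(9/64)^{L/2}$. In both cases the bound is at most $8\cdot2^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
For a possible log $\lambda$ and $0\le j<\iota$, let $\mathcal B_j(\lambda)$ be the set of pairs (session, $a$) such that
\[
R_t(a)>(8j+5)\iota u\quad\text{for some round $t$ of that session recorded in $\lambda$.}
\]
Here $u$ is the parameter of that session. The log determines every $g_t$ and $v_t$. So for each $\lambda$, this is a fixed set that does not depend on the ranks.

There are fewer than $2^{N+1}$ logs with at most $N$ bits. By Lemma~\ref{lem:net}, the probability that $\mathcal B_j(\lambda)$ is $j$-unbalanced for some such $\lambda$ and some $j$ is at most $16\iota2^{N-L}\le2^{-\iota}$. The probability that some pair has rank $0$ is at most $Z^22^{-\iota}$. We exclude these two events and the failure of Lemma~\ref{lem:events}. Their total probability is at most $10Z^52^{-\iota}\le\delta$.

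Ranks are at most $\iota$, so Lemma~\ref{lem:action}(a) gives $R_t(a)\le(8\iota+5)\iota u\le18\iota^2\sqrt T$. This is the first claim. The second is Lemma~\ref{lem:action}(c), summed over actions.

For the third claim, let $\lambda$ be the current log, of at most $N$ bits. By \eqref{eq:theta} and Lemma~\ref{lem:action}(a), the set $\mathcal B_j(\lambda)$ contains no pair of rank at most $j$. It therefore contains fewer than $16L$ pairs of rank $j+1$. By Lemma~\ref{lem:action}(b), every pair of rank $j+1$ accepted so far had regret at least $(8j+8)\iota u-2u>(8j+5)\iota u$, so it belongs to $\mathcal B_j(\lambda)$. Summing over $j$, at most $16L\iota$ pairs have been accepted.

It remains to count bits. The log takes $N$ bits and the polynomial takes $L\iota$ bits. Each accepted pair and its integer score take $\cO(\iota)$ bits. A session that has had no round needs no storage.

A session that has had $t\ge1$ rounds also stores its initial action and at most one test in progress. The test draws its indices one at a time and keeps the sum of $y_q-v_{i_q}$ for each past round. This takes $\cO(t\iota)$ bits. Since $\hat\rho$ is a multiple of $1/(8\iota u^2)$, it is enough to store $\lceil8\iota u^2\xi\rceil$ in place of $\xi$. Every round contributes a bit to the log, so the numbers $t$ sum to at most $N$ over all sessions. The total is $\cO((N+\iota)\iota^2)$ bits.
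\end{proof}

\subsection{Normal-form games}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
The session of player $i$ has $g_t(a)=r_i(a,\ba_{t,-i})$, which the log determines. Her action is drawn independently of $\ba_{t,-i}$, so $v_t$ has the required conditional mean. The log has $N=\cO(mT\iota)$ bits. For large $c_0$, Theorem~\ref{thm:hedge} applies with $Z=\max\{\At,T\}$ and failure probability $\delta/2$.

By Azuma's inequality, $\sum_t(v_t-r_i(\ba_t))\le\iota\sqrt T$ for all players, except with probability $me^{-\iota}\le\delta/2$. Hence
\[
\max_a\frac1T\sum_{t=1}^T\big(r_i(a,\ba_{t,-i})-r_i(\ba_t)\big)\le\frac{18\iota^2+\iota}{\sqrt T}\le\epsilon.
\]
The number of samples is at most $T+250\iota^3\At T$, and the memory is $\cO(mT\iota^3)$ bits.
\end{proof}

\section{Proof for Replay V-learning}

This appendix proves Theorem~\ref{thm:markov}. Write $K'=pK$. A visit to a cell is \emph{live} if no query was answered earlier in the episode. A live visit is a \emph{query visit} if it answers a query, and is \emph{free} otherwise. Each free visit is a round with probability $p$, independently of its outcome.

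Consider a session of player $i$ at cell $(h,s)$. Its round $t$, in episode $k_t$, has payoff vector
\begin{equation}\label{eq:g}
g_t(a)=\frac1H\big[r_{i,h}+\P_h\Vb^{k_t}_{i,h+1}\big](s,a,\ba_{t,-i})\in[0,1].
\end{equation}
The bit $v_t$ and the answers to queries have the conditional means required in Section~\ref{sec:hedge}. The log determines $\Vb^k$ for every $k$, and hence determines $g_t$. Let $N=\cO(mHK'\iota)$ be the length of a log with $\lceil2HK'\rceil$ entries.

Only stages with $j\le K+1$ and $T_j\le2K+H$ can start. Moreover, $K$ is polynomial in $S$, $H$, $\At$, $H/\epsilon$ and $\iota$. So for large $c_0$, Theorem~\ref{thm:hedge} applies with failure probability $\delta/2$ and some $Z\ge\max\{K,mSH\}$. We work on its event and on the following two events.
\begin{itemize}
\item[(F1)] For each $h$, there are at most $2K'$ rounds at step $h$.
\item[(F2)] In every completed session, $\sum_t(v_t-g_t(a_{t,i}))\le\iota\sqrt T$.
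\end{itemize}
The number of rounds at step $h$ is dominated by a binomial variable with mean $K'$. So (F1) fails with probability at most $He^{-K'/3}$. By Azuma's inequality, (F2) fails with probability at most $Ze^{-\iota}$.

Under (F1) the log has at most $N$ bits. The memory is therefore $\cO(N\iota^2)=\cO(mH^6S\iota^8/\epsilon^2)$ bits. The bound on $K$ follows from \eqref{eq:p}. It remains to bound the CCE gap. We fix a player $i$ and drop her index from rewards and values.

\subsection{Certified policy}

Let $U^k_h(s)$ be her expected reward from step $h$ on, when Algorithm~\ref{alg:policy} is started at $(h,s)$ with pointer $k$. Let $U^{\dagger,k}_h(s)$ be the most that she can obtain there by deviating, if she is told the pointer at the start of each step. Both vanish for $h=H+1$.

Suppose that the last stage completed by $(h,s)$ before episode $k$ has rounds $t=1,\dots,T$. The round drawn by the policy is independent of the past, given the state and the pointer. Therefore
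\begin{align}
U^k_h(s)&=\frac1T\sum_{t=1}^T\big[r_h+\P_hU^{k_t}_{h+1}\big](s,\ba_t),\label{eq:U}\\
U^{\dagger,k}_h(s)&=\max_a\frac1T\sum_{t=1}^T\big[r_h+\P_hU^{\dagger,k_t}_{h+1}\big](s,a,\ba_{t,-i}).\label{eq:Udag}
\end{align}

\begin{lemma}\label{lem:opt}
For all $k$, $h$ and $s$, we have $U^{\dagger,k}_h(s)\le\Vb^k_h(s)$.
\end{lemma}

\begin{proof}
We use backward induction on $h$. Always $U^{\dagger,k}_h(s)\le H-h+1$. This covers the case of no completed stage, and the truncation in the update. Otherwise, \eqref{eq:Udag}, the induction hypothesis, \eqref{eq:g} and the regret bound of Theorem~\ref{thm:hedge} give
\[
U^{\dagger,k}_h(s)\le\frac HT\max_a\sum_{t=1}^Tg_t(a)\le\frac HT\sum_{t=1}^Tv_t+\frac{18H\iota^2}{\sqrt T}.\qedhere
\]
\end{proof}

Define $\Delta^k_h=(\Vb^k_h-U^k_h)_+$, which takes values in $[0,H]$. Knowing the pointer can only help a deviating player, so Lemma~\ref{lem:opt} gives
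\begin{equation}\label{eq:gap}
V_i^{\dagger,\hat\pi_{-i}}-V_i^{\hat\pi}\le\frac1K\sum_{k=1}^K\Delta^k_1(s_1).
\end{equation}

\subsection{Bounding the gap}

The function $\Delta^k_h$ is determined by the history $\mathcal F_k$ before episode $k$. Its value at $s$ depends on $k$ only through the number $j$ of stages that $(h,s)$ completed before episode $k$. We write this value as $\Delta_{h,j}(s)$. Let $J_h(s)$ be the final number of completed stages. Let $(s^k_h,\ba^k_h)$ be the state and joint action at step $h$ of episode $k$. For $h\in[H]$ define
\begin{align*}
\Gamma_h&=\sum_s\sum_{j=0}^{J_h(s)}T_{j+1}\Delta_{h,j}(s),\\
X^k_h&=\big(\I\{\text{visit $(k,h)$ is a round}\}+p\,\I\{\text{visit $(k,h)$ is a query visit}\}\big)\,\Delta^k_h(s^k_h),\\
Y^k_h&=\I\{\text{visit $(k,h)$ is a round}\}\,[\P_h\Delta^k_{h+1}](s^k_h,\ba^k_h).
\end{align*}
Also let $Y^k_0=p\Delta^k_1(s_1)$. Note that $Y^k_H=0$.

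\begin{lemma}\label{lem:chain}
Except with additional probability $He^{-\iota}$, the following hold for all $h\in[H]$:
\begin{align}
\textstyle\sum_kY^k_{h-1}&\le\textstyle\sum_kX^k_h+2H\sqrt{K'\iota}+H\iota,\label{eq:c1}\\
\textstyle\sum_kX^k_h&\le(1+1/H)\,\Gamma_h,\label{eq:c2}\\
\Gamma_h&\le(1+1/H)\textstyle\sum_kY^k_h+SH^2+38\sqrt{2H^3S\iota^5K'}.\label{eq:c3}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:c1}, note that the first visit of an episode is live. For $h\ge2$, the visit at step $h$ is live exactly when the visit at step $h-1$ is free. Since a free visit is a round with probability $p$,
\[
\E[Y^k_{h-1}\mid\mathcal F_k]=p\,\E\big[\I\{\text{visit $(k,h)$ is live}\}\Delta^k_h(s^k_h)\mid\mathcal F_k\big]=\E[X^k_h\mid\mathcal F_k].
\]
This common value is at most $pH$, and both variables lie in $[0,H]$. Thus $Y^k_{h-1}-X^k_h$ is a martingale difference, bounded by $H$, with conditional variance at most $2pH^2$. Freedman's inequality gives \eqref{eq:c1}.

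For \eqref{eq:c2}, consider the visits to $(h,s)$ during its stage $j+1$. All of them have $\Delta^k_h(s)=\Delta_{h,j}(s)$. At most $T_{j+1}$ of them are rounds. By Theorem~\ref{thm:hedge} and \eqref{eq:p}, at most $250\iota^3\At T_{j+1}=T_{j+1}/(pH)$ of them are query visits. Summing over $s$ and $j$ gives \eqref{eq:c2}.

For \eqref{eq:c3}, consider a completed stage $j\ge1$ of $(h,s)$. By the update rule, (F2) and \eqref{eq:g}, the value that it produces is at most
\[
\frac1{T_j}\sum_{t=1}^{T_j}\big[r_h+\P_h\Vb^{k_t}_{h+1}\big](s,\ba_t)+\frac{19H\iota^2}{\sqrt{T_j}}.
\]
Subtracting \eqref{eq:U} gives
\begin{equation}\label{eq:stage}
T_j\Delta_{h,j}(s)\le\sum_{t=1}^{T_j}Y^{k_t}_h+19H\iota^2\sqrt{T_j}.
\end{equation}
Since $T_j\ge H$, we have $T_{j+1}\ge(1+\frac1{2H})T_j$. A cell therefore completes at most $1+3H\ln K\le H\iota$ stages. By Cauchy--Schwarz and (F1),
\[
\sum_s\sum_{j=1}^{J_h(s)}\sqrt{T_j}\le\sqrt{SH\iota\cdot2K'}.
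\]
The terms of $\Gamma_h$ with $j=0$ sum to at most $SH^2$. For the other terms, use $T_{j+1}\le(1+1/H)T_j$ and sum \eqref{eq:stage}. Each round belongs to one stage, so this gives \eqref{eq:c3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Apply Lemma~\ref{lem:chain} to all $m$ players. Together with (F1) and (F2), the failure probability is at most $mHe^{-\iota}+He^{-K'/3}+Ze^{-\iota}\le\delta/2$. Chaining \eqref{eq:c1}--\eqref{eq:c3} gives
\[
\sum_kY^k_{h-1}\le\Big(1+\frac1H\Big)^2\sum_kY^k_h+\cO\Big(SH^2+\sqrt{H^3S\iota^5K'}\Big).
\]
We unroll this from $Y^k_H=0$, using $(1+1/H)^{2H}\le e^2$. By \eqref{eq:gap},
\[
V_i^{\dagger,\hat\pi_{-i}}-V_i^{\hat\pi}\le\frac1{K'}\sum_kY^k_0\le\cO\bigg(\frac{SH^3}{K'}+\sqrt{\frac{H^5S\iota^5}{K'}}\bigg).
\]
Since $K'\ge cH^5S\iota^5/\epsilon^2$ and $\epsilon\le H$, this is at most $\epsilon$ for large $c$.
\end{proof}

\section{Proof of the Memory Lower Bound}

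\subsection{Game construction}

Let $W\in\{\pm1\}^{d\times d}$ be a Hadamard matrix with orthogonal columns $W_1,\dots,W_d$, where $W_1$ is the all-ones vector $\mathbf 1$. Take $d$ disjoint groups of $q$ row actions. From each group $l\in[d]$, choose one \emph{useful} action $z_l$ uniformly and independently. The column actions are the pairs $(j,\pm)$ with $2\le j\le d$, repeated as needed. The row player's payoff is
\[
Q\big(z_l,(j,\pm)\big)=\frac{1\pm W_{lj}}2,
\]
and all other rows have payoff $0$. The uniform distribution on the useful actions earns $1/2$ against every column.

For a row strategy $x$, define
\[
\gamma(x)=\frac12-\min_bQ(x,b),\qquad\Lambda(x)=\Big\{a:x(a)\ge\frac1{2d}\Big\}.
\]
Note that $|\Lambda(x)|\le2d$.

\begin{lemma}\label{lem:spread}
We have $\gamma(x)\ge0$. If $\gamma(x)^2\le1/(32d)$, then $\Lambda(x)$ contains at least $d/2$ useful actions.
\end{lemma}

\begin{proof}
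Let $y_l=x(z_l)$ and $\gamma=\gamma(x)$. Then
\[
2\gamma=(1-\langle W_1,y\rangle)+\max_{j\ge2}|\langle W_j,y\rangle|,
\]
and both terms are nonnegative. Hence $\gamma\ge0$, and $|\langle W_j,y-\mathbf1/d\rangle|\le2\gamma$ for every $j\in[d]$. The vectors $W_j/\sqrt d$ form an orthonormal basis, so $\|y-\mathbf1/d\|_2^2\le4\gamma^2$. Each $l$ with $y_l<1/(2d)$ contributes more than $1/(4d^2)$ to this squared norm. There are thus at most $16\gamma^2d^2\le d/2$ such $l$.
\end{proof}

\subsection{Counting the outputs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $G$ independent copies $Q_1,\dots,Q_G$ of the construction. We first show, in each case, that the output determines row strategies $x_1,\dots,x_G$ without reference to the useful actions. We also show that a correct output has $\gamma(x_g)^2\le1/(32d)$ for at least $G/2$ copies.

In the first case, form $G$ disjoint pairs of players. Pair $g$ has payoffs $Q_g$ and $1-Q_g$, and a leftover player has payoff $0$. Let $x_g$ be the marginal of the row player of pair $g$. The marginals of an $\epsilon$-CCE form a $2\epsilon$-approximate Nash equilibrium of $Q_g$, whose value is $1/2$. So $\gamma(x_g)\le2\epsilon$ for every $g$, and $4\epsilon^2\le1/(32d)$. The same bound holds when $m=2$ and the output is an $\epsilon$-approximate Nash equilibrium.

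In the second case, the first step moves to a uniformly random state. At step $2$ in state $g$, the joint action $(a,b)$ leads to a winning state with probability $Q_g(a,b)$, and otherwise to a losing state. From step $3$ on, these two states are absorbing, and the winning state pays the row player $1$ per step. Her other rewards are $0$.

Let $x_g$ be the law of her action at step $2$ in state $g$, when the opponent plays action $1$ at step $1$. The opponent can hold her to $(H-2)\big(\frac12-\frac1S\sum_g\gamma(x_g)\big)$, while the value of the game is $(H-2)/2$. So for a correct output, the average of $\gamma(x_g)$ is at most $\epsilon/(H-2)$. At least half of the copies then have $\gamma(x_g)\le2\epsilon/(H-2)$, which gives $\gamma(x_g)^2\le1/(32d)$.

In both cases, Lemma~\ref{lem:spread} shows that for a correct output the sets $\Lambda(x_g)$ contain at least $Gd/4$ useful actions in total. Now fix any output. The number of useful actions in its sets is a sum of independent indicators, one per group, with total mean at most $2Gd/q$. By the Chernoff bound and $q\ge512$, this output is correct with probability at most
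\[
(8e/q)^{Gd/4}\le q^{-Gd/8}.
\]
An algorithm with $M$ bits has at most $2^M$ possible outputs. It can succeed only if one of them is correct, so $2^Mq^{-Gd/8}\ge1/2$.
\end{proof}

\section{Auxiliary Inequalities}\label{app:aux}

We use the following standard results.
\begin{itemize}
\item \textbf{Ville.} A nonnegative supermartingale $(M_t)$ satisfies $\Pr(\sup_tM_t\ge x)\le\E[M_0]/x$.
\item \textbf{Azuma--Hoeffding.} Consider $n$ martingale differences, each conditionally confined to an interval of length $2$. Their sum exceeds $x>0$ with probability at most $e^{-x^2/(2n)}$.
\item \textbf{Freedman} \cite{freedman}. Consider martingale differences bounded by $b$ whose conditional variances sum to at most $v$. Their sum exceeds $\sqrt{2v\iota}+b\iota$ with probability at most $e^{-\iota}$.
\item \textbf{Chernoff.} Let $X$ be a sum of independent indicators with $\E X\le\mu$. Then $\Pr(X\ge2\mu)\le e^{-\mu/3}$, and $\Pr(X\ge x)\le(e\mu/x)^x$ for $x\ge\mu$.
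\item \textbf{Limited independence} \cite[Lemma 2.3]{br}. Let $L\ge4$ be even, and let $X$ be a sum of $L$-wise independent variables in $[0,1]$ with $\E X=\mu$. For all $x>0$,
\begin{equation}\label{eq:br}
\Pr(|X-\mu|\ge x)\le8\Big(\frac{L\mu+L^2}{x^2}\Big)^{L/2}.
\end{equation}
\end{itemize}

\end{document}
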